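# Learning to Bid without Concavity: Certifying Bayes-Nash Equilibria via Neural Pseudogradient Ascent

Claude

*Autonomous unpublished manuscript*

Neural Pseudogradient Ascent (NPGA) trains bid functions in self-play, using gradients estimated from Gaussian perturbations of the network parameters. Its original guarantee states that a limit is an approximate ex-ante Bayes-Nash equilibrium if the game is concave and the networks are convex. The error grows with the size of the perturbations. We keep the algorithm and change the output layer of the networks. In any Bayesian game with bounded utilities and atomless types, we then bound the ex-interim loss of every limit by approximation errors alone, whatever the size of the perturbations. For Lipschitz games the bound has the optimal order in the number of parameters. In quasi-linear auctions with independent $k$-dimensional values and $K$ bids, $(K-1)(k+1)$ parameters suffice for any ex-ante accuracy, and this number is optimal. In nondegenerate potential games we also remove the assumption of convergence: NPGA almost surely approaches the set of approximate global equilibria.

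*Key words:* equilibrium learning, neural networks, Bayes-Nash equilibria, non-concave games

## 1. Introduction

Bayes-Nash equilibria (BNE) are known in closed form for few auctions, so numerical methods matter. Bichler et al. (2020) proposed NPGA, in which each bid function is a neural network trained by evolutionary strategies. A method of this kind needs a certificate: once training has settled, why should no bidder gain from a large deviation?

Their Proposition 1 gives an answer for smooth, concave games and convex networks. If the parameters converge, the limit is an ex-ante $\kappa$-BNE with

$$\kappa=O(\delta+L\sqrt d\,\sigma).$$

Here $\delta$ is the approximation error of the network, $L$ its Lipschitz constant, $d$ its number of parameters, and $\sigma$ the standard deviation of the perturbations.

Both structural assumptions are restrictive. Even in a first-price auction, expected utility need not be concave in the bid. A network $\pi$ is called convex there if $\theta\mapsto g(\pi(\cdot;\theta))$ is convex for every convex functional $g$. Applying this to linear functionals of both signs shows that $\pi$ is affine in $\theta$. If bids must be nonnegative for all $\theta\in\mathbb R^d$, then $\pi$ does not depend on $\theta$ at all.

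### 1.1. Contributions

We give two explicit non-convex architectures and analyze the unmodified NPGA update on them.

1. **A certificate without concavity or smoothing error.** With *tree networks*, every limit is an approximate ex-interim BNE. The bound does not involve $\sigma$, and the game need not be concave or differentiable. Types may be correlated (Theorem 1).
2. **No type grid in the parameter count.** *Barrier networks* give an ex-ante certificate whenever their features fit the interim utilities (Theorem 2). In quasi-linear auctions with independent types, the parameter count is linear in the dimension of the type. For a given bid set it does not depend on the accuracy.
3. **No convergence assumption in potential games.** In nondegenerate potential games, the loss against all deviations eventually stays small, almost surely and from every initialization (Theorem 3).
4. **Matching lower bounds.** No architecture has these certificates with a better rate in Lipschitz games, or with fewer parameters in quasi-linear auctions (Theorem 4).

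Our approximation errors refer to utilities, whereas the original $\delta$ refers to strategies. Theorem 4 shows that the resulting cost in parameters is unavoidable without concavity.

### 1.2. Outline

Section 2 fixes the model, and Section 3 reviews earlier work. Section 4 proves the two certificates. Section 5 treats potential games, Section 6 gives the lower bounds, and Section 7 concludes. The lemmas are proved in the appendix.

## 2. Preliminaries

Let $G=(\mathcal I,\mathcal A,\mathcal V,F,u)$ be a Bayesian game with $n$ bidders. The type sets $\mathcal V_i\subseteq\mathbb R^k$ and bid sets $\mathcal A_i\subseteq\mathbb R^m$ are Borel, and the marginals $F_i$ of the prior are atomless. Utilities are measurable and scaled so that $|u_i|\le1$. Strategies are measurable maps $\beta_i:\mathcal V_i\to\mathcal A_i$.

We write $\bar u_i(v,b,\beta_{-i})$ for the interim utility of type $v$ with bid $b$, and $\tilde u_i$ for the ex-ante utility. The corresponding losses are

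$$\bar\ell_i(v;b,\beta_{-i})=\sup_{b'\in\mathcal A_i}\bar u_i(v,b',\beta_{-i})-\bar u_i(v,b,\beta_{-i}),\qquad \tilde\ell_i(\beta)=\sup_{\beta_i'}\tilde u_i(\beta_i',\beta_{-i})-\tilde u_i(\beta).$$

A profile is an *ex-interim $\epsilon$-BNE* if almost every type of every bidder loses at most $\epsilon$. It is an *ex-ante $\kappa$-BNE* if $\tilde\ell_i\le\kappa$ for all $i$. The first property implies the second with $\kappa=\epsilon$.

**Approximation errors.** Bidder $i$'s network outputs bids in a finite set $\mathcal B_i\subseteq\mathcal A_i$ of size $K\ge2$. Deviations still range over $\mathcal A_i$. Let $\mathcal U_i$ be the set of functions $\bar u=\bar u_i(\cdot,\cdot,\beta_{-i})$ that arise when each opponent $j$ bids in $\mathcal B_j$. For a finite partition $\mathcal C$ of $\mathcal V_i$ into cells of positive probability, ignoring null sets, put

$$\omega_i=\sup_{\bar u\in\mathcal U_i,\ v}\Big(\sup_{\mathcal A_i}\bar u(v,\cdot)-\max_{\mathcal B_i}\bar u(v,\cdot)\Big),\qquad \Delta_i(\mathcal C)=\sup|\bar u(v,b)-\bar u(v',b)|.$$

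The last supremum is over $\bar u\in\mathcal U_i$, $b\in\mathcal B_i$, and $v,v'$ in a common cell. If the auction allows only finitely many bids, we can take $\omega_i=0$.

If $\bar u,\bar u'$ arise from $\beta_{-i},\beta'_{-i}$, then

$$\mathbb E_v\max_{b\in\mathcal B_i}|\bar u(v,b)-\bar u'(v,b)|\le2\sum_{j\ne i}F_j(\beta_j\ne\beta_j').\tag{1}$$

Each network uses a partition $\mathcal C_i$ and a refinement $\mathcal D_i$ of it. It also uses a *seed* $\xi(v)$, a fixed measurable function of the type that has a prescribed conditional distribution on every cell of $\mathcal D_i$. Seeds exist because $F_i$ is atomless. All strategies are therefore pure. Refining $\mathcal D_i$ adds no trainable parameters.

**The algorithm.** Bidder $i$ plays $\pi_i^t=\pi_i(\cdot;\theta_i^t)$, with $\theta_i^t\in\mathbb R^{d_i}$. In each iteration, NPGA draws a batch of $H\ge1$ type profiles and $P\ge1$ independent perturbations $\zeta_p\sim\mathcal N(0,\sigma^2I)$. The fitness $\varphi_p$ is bidder $i$'s mean utility on the batch at $\theta_i^t+\zeta_p$, minus her mean utility at $\theta_i^t$. Opponents are not perturbed. The update is

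$$\theta_i^{t+1}=\theta_i^t+\eta_t\nabla_i^{ES},\qquad \nabla_i^{ES}=\frac1{\sigma^2P}\sum_p\varphi_p\zeta_p.$$

The step sizes are deterministic and positive, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. The initial parameters are arbitrary.

Differentiating the Gaussian density shows that the conditional mean of $\nabla_i^{ES}$ is $g_i(\theta^t)$, where

$$g_i(\theta)=\nabla_{\theta_i}\mathbb E_\zeta\,\tilde u_i(\theta_i+\zeta,\theta_{-i})$$

is the *pseudogradient*. Its conditional second moment is at most $4d_i/\sigma^2$. Hence

$$\theta^t=\theta^0+\sum_{\tau<t}\eta_\tau g(\theta^\tau)+N^t,\tag{2}$$

where $N^t$ is an $L^2$-bounded martingale and so converges almost surely. We use only unbiasedness and the bounded second moment. Our results therefore also hold when the exact pseudogradient is followed.

We say that $\pi_j^t$ *converges* to $\beta_j^*$ if $F_j(\pi_j^t\ne\beta_j^*)\to0$. For both architectures this follows from convergence of $\theta_j^t$. It can also hold while the parameters diverge, which is the typical case here.

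## 3. Related Literature

### 3.1. Guarantees for NPGA

The original certificate builds on Mertikopoulos and Zhou (2019). Heidekrüger et al. (2021) state convergence under strict interim payoff monotonicity, with the same convex networks and the same smoothing error. Bichler et al. (2021) use a potential argument to obtain *local* equilibria. To our knowledge, no earlier result certifies global equilibria for NPGA in general non-concave games.

### 3.2. Other Gradient Methods for Auctions

The closest certificate is that of Bichler, Fichtl and Oberlechner (2023). They discretize types and bids and run dual averaging on distributional strategies, in which utility is linear. Limits are equilibria of the discretized game, and for single-object auctions they bound the ex-ante error in the continuous game. Tree networks exploit the same linearity. Theorem 1, however, concerns sampled pseudogradients, pure strategies, arbitrary mechanisms and interim losses. Theorem 2 further removes the need for separate parameters at each grid type.

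Bichler, Lunowa et al. (2023) identify the stationary points of function-space gradient play in symmetric single-item auctions. Bichler, Hierhager and Höhener (2026) prove global convergence of symmetric gradient play in a class containing first-price auctions. These results concern one-dimensional types and do not cover neural parameterizations.

### 3.3. Policy Gradients and Output Layers

Tabular softmax policy gradients reach global optima for a single agent (Agarwal et al. 2021, Mei et al. 2023a). The proof of Theorem 1 follows the spirit of these arguments. With linear features, softmax guarantees need further conditions on the features (Mei et al. 2023b).

Several of our ingredients are known:

- Tree-structured output layers appear in Morin and Bengio (2005).
- The link function of barrier networks is the log-barrier form of inverse gap weighting (Abe and Long 1999, Foster et al. 2020).
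- Seeds are a purification device (Milgrom and Weber 1985).
- Learning a best response to opponents who settle is the rationality criterion of Bowling and Veloso (2002).
- The lower bounds use a standard dimension argument from the theory of widths (Pinkus 1985).

The new elements are the normalization in Definition 2 and the analysis of both layers under parameter noise of fixed size.

## 4. Certification of BNE

### 4.1. Tree Networks

**Definition 1 (Tree network).** Fix a binary tree whose $K$ leaves are the bids in $\mathcal B_i$. There is one parameter $\theta_{V,j}$ for each cell $V\in\mathcal C_i$ and each of the $K-1$ inner nodes $j$. The seed $(\xi_j(v))_j$ is a standard Gaussian vector on each cell of $\mathcal D_i$. A type $v\in V$ starts at the root, turns right at $j$ exactly when $\theta_{V,j}>\xi_j(v)$, and submits the bid it reaches.

**Theorem 1.** *Let the bidders use tree networks, let $\sigma>0$ be arbitrary, and put*

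$$\epsilon_i=\omega_i+2\Delta_i(\mathcal C_i)+2(K-1)\Delta_i(\mathcal D_i).$$

*Almost surely, if the bid functions of bidder $i$'s opponents converge to $\beta^*_{-i}$, then*

$$F_i\{v:\bar\ell_i(v;\pi_i^t(v),\beta_{-i}^*)>\epsilon_i\}\to0.$$

*In particular, if all bid functions converge, the limit is an ex-interim $\epsilon$-BNE of $G$ with $\epsilon=\max_i\epsilon_i$.*

Neither the network nor the bound depends on $\sigma$. If the interim utilities are uniformly equicontinuous on a bounded type space, the last term of $\epsilon_i$ can be made arbitrarily small without adding parameters.

*Proof of Theorem 1.* Fix a run on which $N^t$ and the opponents converge. Fix a cell $V\in\mathcal C_i$, drop it from the notation, and write $\Delta=\Delta_i(\mathcal D_i)$. Let $a_b^t$ be the mean interim utility of bid $b$ on $V$ at time $t$. By (1), it converges to the corresponding mean $a_b$ against $\beta_{-i}^*$.

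Put $\hat\sigma=\sqrt{1+\sigma^2}$ and $q_j=\Phi(\theta_j/\hat\sigma)$, where $\Phi$ is the standard normal distribution function. Consider a random walk down the tree that turns right at $j$ with probability $q_j$. Let $\rho_j$ be the probability that it visits $j$. Let $A_j$ be the expected value of $a_b^t$ at its final leaf when it starts from $j$.

**Lemma 1.** *If $j$ has left child $L$ and right child $R$, the component of the pseudogradient at $j$ is*

$$g_j=F_i(V)\,\rho_j\,\hat\sigma^{-1}\Phi'(\theta_j/\hat\sigma)\,(A_R-A_L+e_j),\qquad |e_j|\le2\Delta.$$

*Step 1: every node satisfies $\sum_t\eta_t\rho_j^t=\infty$.* This holds at the root. Suppose it holds at $j$ and fails at the left child. Then $c_t=\eta_t\rho_j^t(1-q_j^t)$ is summable.

The Gaussian tail bound $\Phi'(x)\le(1+x^+)(1-\Phi(x))$, together with Lemma 1 and (2), gives a constant $C$ such that

$$1+(\theta_j^t)^+\le C+C\sum_{\tau<t}c_\tau\big(1+(\theta_j^\tau)^+\big).$$

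By the discrete Gronwall inequality, $\theta_j^t$ is bounded above. So $1-q_j^t$ is bounded away from zero and $\sum_t\eta_t\rho_j^t<\infty$, a contradiction. The right child is symmetric.

*Step 2: bad bids are eliminated.* Let $K_j$ be the number of leaves below $j$, and let $m_j$ be the largest $a_b$ among them. Call such a leaf $b$ *bad for $j$* if

$$a_b<m_j-2(K_j-1)\Delta.$$

We claim that the path from $j$ to a bad leaf contains a node whose parameter diverges in the direction leading away from that leaf.

We argue by induction from the leaves, where the claim is empty. By symmetry assume $m_j=m_R$. A leaf below $R$ that is bad for $j$ is also bad for $R$. If $m_R-m_L\le2K_R\Delta$, then a leaf below $L$ that is bad for $j$ is also bad for $L$, and we are done.

Otherwise, the induction hypothesis for $R$ gives

$$\liminf_t\,(A_R-A_L+e_j)\ge m_R-2(K_R-1)\Delta-m_L-2\Delta>0.$$

Thus $g_j\ge0$ eventually, and by (2) the parameter $\theta_j^t$ has a limit in $(-\infty,\infty]$. A finite limit would give $g_j\ge c\rho_j^t$ for some $c>0$ and all large $t$. By (2) and Step 1 this is impossible. Hence $\theta_j^t\to\infty$, which eliminates every leaf below $L$.

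*Step 3: the loss.* By Step 2, the fraction of types in $V$ whose bid is bad for the root tends to zero. Let $b$ be any other bid in $\mathcal B_i$, and let $\bar u$ be the interim utility against $\beta_{-i}^*$. For $v\in V$,

$$\bar u(v,b)\ge\max_{b'}a_{b'}-2(K-1)\Delta-\Delta_i(\mathcal C_i)\ge\sup_{\mathcal A_i}\bar u(v,\cdot)-\epsilon_i.\qquad\blacksquare$$

**Corollary 1.** *Let $\mathcal V_i=[0,1]^k$ and $\mathcal A_i=[0,1]^m$, and let the interim utilities be $1$-Lipschitz in $(v,b)$ for the maximum norm. For each $d\ge2^{k+m}$, there are tree networks with at most $d$ parameters for which Theorem 1 gives $\epsilon\le6d^{-1/(k+m)}$.*

*Proof.* Put $N=\lfloor d^{1/(k+m)}\rfloor$ and divide both cubes into subcubes of side $1/N$. Use the type subcubes as $\mathcal C_i$ and the centers of the bid subcubes as $\mathcal B_i$. Give $\mathcal D_i$ mesh $1/(4KN)$. There are fewer than $N^{k+m}$ parameters, and $\epsilon_i\le3/N$. $\blacksquare$

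Continuity in the bid is used only to bound $\omega_i$. Consider, for example, a first-price auction with private values in $[0,1]$ and the grid $\{0,1/N,\dots,1\}$. Rounding a bid $b\le v$ up to the grid costs at most $1/N$, and overbidding is no better than bidding zero. So $\omega_i\le1/N$ despite ties.

### 4.2. Barrier Networks

A tree network has separate parameters for each cell, which is expensive when types have many dimensions. We now let all types share parameters through a fixed hidden layer.

**Definition 2 (Barrier network).** Fix $\gamma\in(0,1/2]$ and features $f:\mathcal V_i\times\mathcal B_i\to\mathbb R^d$ that are constant in $v$ on each cell of $\mathcal C_i$. For some $\lambda>0$, assume

$$|f|\le1,\qquad\sum_bf(v,b)=0,\qquad S:=\mathbb E_v\sum_bf(v,b)f(v,b)^\top\succeq\lambda I.$$

For $x\in\mathbb R^d$ define

$$p_b(v;x)=\frac1{\nu-\langle x,f(v,b)\rangle},\qquad Q(x)=-\mathbb E_v\sum_b\log p_b(v;x).$$

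Here $\nu=\nu(v;x)$ is the unique number for which the $p_b$ are positive and sum to one. Put

$$\bar Q=K\log(K+K/\gamma),\qquad X=\{x:Q(x)<\bar Q\},\qquad T(x)=(\bar Q-Q(x))^{-2}.$$

For $\theta\in\mathbb R^d$, let $x(\theta)\in X$ be the solution of $T(x)x=\theta$, which exists and is unique by Lemma 2 below. Divide $[0,1]$ into consecutive intervals of lengths $p_b(v;x(\theta))$. Type $v$ submits the bid whose interval contains $\xi(v)$, where $\xi$ is uniform on each cell of $\mathcal D_i$.

The normalization $x(\theta)$ rescales $\theta$ by one scalar. It depends on the prior and the features, but not on payoffs. It lets the parameters grow while keeping every bid in use by a small fraction of types.

For $\bar u\in\mathcal U_i$, let $\bar u^\circ$ be its average over the cells of $\mathcal C_i$, centered to have mean zero over $b\in\mathcal B_i$. Define the least-squares coefficients and the error

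$$w(\bar u)=S^{-1}\mathbb E_v\sum_bf(v,b)\bar u(v,b),\qquad \delta_i=\sup_{\bar u,v,b}\big|\bar u^\circ(v,b)-\langle w(\bar u),f(v,b)\rangle\big|+\Delta_i(\mathcal D_i).$$

Note that $|w(\bar u)|\le K/\lambda$. Taking the trace of $S$ also gives $d\le K/\lambda$.

**Theorem 2.** *For every $\sigma>0$ there is $\delta_0>0$, depending only on $K,\lambda,\gamma,\sigma$, with the following property. Let the bidders use barrier networks with $\delta_i\le\delta_0$. Almost surely, if the bid functions of bidder $i$'s opponents converge to $\beta_{-i}^*$, then*

$$\limsup_t\tilde\ell_i(\pi_i^t,\beta_{-i}^*)\le\kappa_i:=\omega_i+\Delta_i(\mathcal C_i)+8\gamma.$$

*In particular, if all bid functions converge, the limit is an ex-ante $\kappa$-BNE with $\kappa=\max_i\kappa_i$.*

*Proof of Theorem 2.* We drop the index $i$. The letters $c,C$ denote positive constants that depend only on $K,\lambda,\gamma$ and an upper bound on $\sigma$. Write $r(\theta)=1+|\theta|$ and $\hat z=z/|z|$. We will show that $\theta^t$ diverges in a direction close to that of $w(\bar u)$. The first lemma describes the geometry of the network.

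**Lemma 2.** *The set $X$ is bounded, and $x\mapsto T(x)x$ is a diffeomorphism from $X$ onto $\mathbb R^d$. There are a constant $a=a(K,\lambda,\gamma)>0$ and symmetric matrices $M(\theta),J(\theta)$, with $aI\preceq M\preceq I$, such that the following hold with $r=r(\theta)$.*

*(a) $\|J\|\le C/r$. For every $w$, both $w^\top Jw\ge c\,\mathrm{dist}(w,\mathbb R\theta)^2/r$ and $w^\top Jw\ge c|w|^2r^{-3/2}$.*

*(b) $|J\theta|\le Cr^{-1/2}$. If $|\theta|\ge1$, then $J\theta=\chi M\hat\theta$ for a scalar $\chi\ge cr^{-1/2}$.*

*(c) $F_i\big(\pi(\cdot;\theta)\ne\pi(\cdot;\theta')\big)\le C\int_{[\theta,\theta']}|dy|/r(y)$.*

*(d) For $\bar u\in\mathcal U$, the ex-ante utility is Lipschitz in $\theta$. Almost everywhere its gradient is $J(\theta)(w(\bar u)+e(\theta))$, with $|e(\theta)|\le C\delta$.*

The next lemma shows that these estimates survive Gaussian smoothing of any fixed size. Put $h_0=1-a^2/128$, and choose $h_0<h_1<h_2<1$ with $(K/\lambda)\sqrt{2(1-h_1)}\le\gamma$.

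**Lemma 3.** *There are constants $R_0,\delta_*>0$ with the following property. Let $\gamma\le|w|\le K/\lambda$ and $|z-\theta|\le1$, and let*

$$g=\mathbb E_\zeta\big[J(\theta+\zeta)(w+e(\theta+\zeta))\big]\quad\text{with}\quad|e|\le\delta_*.$$

*Write $r=r(z)$ and $h=\langle\hat z,\hat w\rangle$. Then:*

*(i) $|g|\le C/r$ and $|\langle z,g\rangle|\le Cr^{-1/2}$.*

*(ii) If $|z|\ge R_0$ and $|h|\ge h_0$, then $\mathrm{sign}(h)\langle z,g\rangle\ge cr^{-1/2}$.*

*(iii) If $|z|\le R_0/(h_2-h_0)$ or $|h|\le h_2$, then $\langle\hat w,g\rangle\ge c/r$.*

The third lemma turns alignment into a bound on the loss within $\mathcal B$,

$$\ell^{\mathcal B}(\theta,\bar u)=\mathbb E_v\big[\max_{\mathcal B}\bar u(v,\cdot)-\bar u(v,\pi(v;\theta))\big].$$

The full ex-ante loss is at most $\omega+\ell^{\mathcal B}$.

**Lemma 4.** *Let $\delta\le\gamma$. If $|w(\bar u)|\le\gamma$, then $\ell^{\mathcal B}(\theta,\bar u)\le\Delta(\mathcal C)+4\gamma$ for every $\theta$.*

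*Suppose instead that $\bar u^t\in\mathcal U$ and $w^t=w(\bar u^t)$ satisfies $|w^t|\ge\gamma$. If $|\theta^t|\to\infty$ and $\liminf\langle\hat\theta^t,\hat w^t\rangle\ge h_1$, then $\limsup\ell^{\mathcal B}(\theta^t,\bar u^t)\le\Delta(\mathcal C)+8\gamma$.*

Choose $\delta_0\le\gamma$ so that the error in Lemma 2(d) is at most $\delta_*/2$. Fix a run on which $N^t$ and the opponents converge, and let $w$ be the coefficient vector against their limit. By Lemma 4 we may assume $|w|\ge\gamma$.

*Step 1: removing the sampling noise.* Put $s_t=\sum_{\tau<t}\eta_\tau$. Define $z(s_t)=\theta^t+N^\infty-N^t$ and interpolate linearly. For $s\in(s_t,s_{t+1})$, equation (2) gives

$$\dot z(s)=g(\theta^t),\qquad |z(s)-\theta^t|\to0.\tag{3}$$

By (1), the current coefficient vector tends to $w$. So Lemma 3 applies to $g=\dot z(s)$ for all large $s$.

*Step 2: growth of the parameters.* Lemma 3(i) gives $|\dot r|\le Cr^{-3/2}$. Hence $r=O(s^{2/5})$ and

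$$\int^\infty r^{-2}\,ds=\infty.\tag{4}$$

Let $W(z)$ be $\langle\hat w,z\rangle$ clipped to the interval $[-h_0|z|-R_0,\ h_0|z|+R_0]$. The function $W(z(s))$ is Lipschitz, and almost everywhere its derivative is that of an active piece.

- If a clipping bound is active, then $|z|\ge R_0$ and $|h|\ge h_0$. By Lemma 3(ii), its derivative $h_0\,\mathrm{sign}(h)\langle\hat z,\dot z\rangle$ is at least $cr^{-3/2}$.
- If the middle piece is active, then $(|h|-h_0)|z|\le R_0$. Lemma 3(iii) applies, and the derivative is at least $c/r$.

By (4), $W\to\infty$. Therefore $|z|\to\infty$, and $h>0$ eventually.

*Step 3: alignment.* For large $s$ with $|h|\le h_2$, parts (i) and (iii) of Lemma 3 give

$$\dot h=\frac{\langle\hat w,\dot z\rangle-h\langle\hat z,\dot z\rangle}{|z|}\ge\frac{cr^{-1}-Cr^{-3/2}}{|z|}\ge\frac c2\,r^{-2}.$$

By (4), $h$ reaches $h_2$, and it cannot fall below $h_2$ afterwards. Lemma 4 and (3) now give the bound. If $\pi_i^t$ also converges, so does its utility against $\beta^*_{-i}$, which proves the last assertion. $\blacksquare$

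**Corollary 2.** *Let types be independent, each with bounded support not contained in a hyperplane of $\mathbb R^k$. Let each bidder's utility be affine in her own type and independent of the other types, as in any private-value auction with quasi-linear utilities. Fix the bid sets $\mathcal B_i$. For all $\kappa,\sigma>0$, there are barrier networks with $(K-1)(k+1)$ parameters such that, almost surely, every limit of NPGA is an ex-ante $(\kappa+\max_i\omega_i)$-BNE.*

*Proof.* Interim utilities are affine in $v$ and bounded, hence uniformly Lipschitz. Let $\bar v$ be the conditional mean of the type on its cell of $\mathcal C_i$. Let $e_b\in\mathbb R^{K-1}$ be unit vectors forming a regular simplex centered at zero. Take $f(v,b)$ proportional to $(1,\bar v)\otimes e_b$, scaled so that $|f|\le1$.

For fine enough $\mathcal C_i$, the matrix $S$ is positive definite and $\Delta_i(\mathcal C_i)\le\kappa/2$. The features fit every $\bar u^\circ$ exactly, so $\delta_i=\Delta_i(\mathcal D_i)$. Choose $\gamma\le\kappa/16$, and then refine $\mathcal D_i$ until $\delta_i\le\delta_0$. $\blacksquare$

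The allocation and payment rules are arbitrary. The corollary thus covers asymmetric multi-unit and combinatorial auctions, including core-selecting ones.

## 5. Convergence in Potential Games

Uncoupled dynamics cannot be expected to reach equilibrium in all games (Hart and Mas-Colell 2003). We now show that the convergence assumption can be dropped in potential games (Monderer and Shapley 1996). These are games with a function $\Psi$ on strategy profiles that changes by the same amount as $\tilde u_i$ whenever bidder $i$ alone changes her strategy. The potential need not be concave.

**Theorem 3.** *Let $G$ be a potential game whose prior has a density at most $D$ with respect to the product of its marginals. Let the bidders use barrier networks with $|w(\bar u)|\ge\gamma$ for all $i$ and all $\bar u\in\mathcal U_i$. There are $\sigma_0,\delta_0>0$, depending only on $n,D,K,\lambda,\gamma$, such that if $\sigma\le\sigma_0$ and all $\delta_i\le\delta_0$, then almost surely*

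$$\limsup_t\tilde\ell_i(\pi^t)\le\omega_i+\Delta_i(\mathcal C_i)+8\gamma\qquad\text{for every }i.$$

The statement concerns the actual iterates. The main difficulty is that small gradients do not imply small losses, because a bidder's parameters may point almost opposite to her coefficient vector. Bidders may also learn at very different speeds.

*Proof of Theorem 3.* Take $\sigma\le1$ and choose $\delta_0$ as in Theorem 2 for this upper bound. Constants may now also depend on $n$ and $D$. Write $r_i=r(\theta_i)$ and $r_{\min}=\min_ir_i$.

*Step 1: the path has finite energy.* Let $\Psi^\sigma(\theta)=\mathbb E\,\Psi(\theta+\zeta)$, with all bidders perturbed. As the Gaussian smoothing of a bounded function, it is bounded and has a bounded Hessian. Moreover,

$$\nabla_i\Psi^\sigma(\theta)=\mathbb E\,g_i(\theta_i,\theta_{-i}+\zeta_{-i}).$$

By the density bound and Lemma 2(c), perturbing the opponents changes $\bar u_i$ uniformly by at most $C\sum_{j\ne i}|\zeta_j|(1+|\zeta_j|)/r_j$. By Lemma 2(c) again, a uniform change of size $\varepsilon$ in $\bar u_i$ changes $g_i$ by at most $C\varepsilon/r_i$. Thus

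$$|\nabla\Psi^\sigma-g|\le C\sigma r_{\min}^{-2}.$$

At every point, part (ii) or part (iii) of Lemma 3 applies to each bidder. Hence

$$|g|\ge cr_{\min}^{-3/2}.\tag{5}$$

For small enough $\sigma_0$, it follows that $\langle\nabla\Psi^\sigma,g\rangle\ge|g|^2/2$ everywhere. Taylor's formula gives

$$\mathbb E\big[\Psi^\sigma(\theta^{t+1})-\Psi^\sigma(\theta^t)\big]\ge\tfrac12\eta_t\,\mathbb E|g(\theta^t)|^2-C_\sigma\eta_t^2.$$

Summing shows that $\sum\eta_t|g(\theta^t)|^2<\infty$ almost surely. For the path (3), this means $\int_0^\infty|\dot z|^2ds<\infty$. Fix such a run.

*Step 2: estimates along the path.* From now on $r_i=r(z_i(s))$. Let $w_i(s)$ be the coefficient vector against the networks with parameters $z_{-i}(s)$, and put $h^i(s)=\langle\hat z_i,\hat w_i\rangle$. By (1), (3) and Lemma 2(c), Lemma 3 applies to $\dot z_i$ with $w=w_i(s)$ for all large $s$.

As in (5), $|\dot z|^2\ge cr_{\min}^{-3}$. The function $r_{\min}^{-3}$ is Lipschitz and integrable, so $r_{\min}\to\infty$. By (1) and Lemma 2(c), $|\dot w_i|\le C|\dot z|/r_{\min}$. Therefore

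$$|\dot h^i|\le C|\dot z|/r_{\min}.\tag{6}$$

Put $y_i=r_i^{5/2}$. By Lemma 3 there is $c_0>0$ such that, for large $s$,

$$|\dot y_i|\le C,\qquad\dot y_i\ge c_0\ \text{ if }h^i\ge h_0,\qquad\dot y_i\le-c_0\ \text{ if }h^i\le-h_0.\tag{7}$$

*Step 3: bidders with comparatively small parameters are aligned.* We claim that for each $\Lambda\ge1$ and all large $s$,

$$y_i(s)\le\Lambda\inf_{s'\ge s}y_{\min}(s')\quad\Longrightarrow\quad h^i(s)>h_1.\tag{8}$$

Assume the left side and consider the interval $I=[s,\ s+2y_i(s)/c_0]$. On $I$ we have $y_i\le Cy_i(s)$, and hence $r_i\le C_\Lambda r_{\min}$. Whenever $|h^i|\le h_2$, Lemma 3(iii) gives $|\dot z|\ge c/r_i$, so (6) yields $|\dot h^i|\le C_\Lambda|\dot z|^2$.

Consequently, $h^i$ clipped to $[-h_2,h_2]$ varies on $I$ by at most $C_\Lambda\int_s^\infty|\dot z|^2$. For large $s$ this is less than both $h_1-h_0$ and $h_2-h_1$.

- If $h^i(s)\le-h_1$, then $h^i\le-h_0$ throughout $I$. By (7), $y_i$ becomes negative, which is impossible.
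- If $|h^i(s)|\le h_1$, then $|h^i|\le h_2$ throughout $I$. This gives $\int_I|\dot z|^2\ge c\,y_i(s)^{1-4/5}\ge c$, which is impossible for large $s$.

This proves (8).

*Step 4: all parameters are comparable.* For large $s$, let $s^*$ minimize $y_{\min}$ on $[s,\infty)$, and let bidder $i$ attain the minimum there. By (8) with $\Lambda=1$ and by (7), $y_i$ is strictly increasing near $s^*$. This forces $s^*=s$.

So $y_{\min}$ is eventually nondecreasing, and every bidder attaining it has $h^i>h_1$. Hence $\dot y_{\min}\ge c_0$ almost everywhere. Since each $y_i=O(s)$, the left side of (8) eventually holds for all bidders with one fixed $\Lambda$.

Thus $|z_i|\to\infty$ and $h^i>h_1$ eventually, for every $i$. Lemma 4 bounds the loss against the networks $z_{-i}(s_t)$. By (1) and (3), replacing these by $\theta_{-i}^t$ changes $\ell^{\mathcal B}$ by $o(1)$. $\blacksquare$

Call a game *nondegenerate* if there is $c_*>0$ such that

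$$\mathbb E_v\big[\sup_b\bar u_i(v,b,\beta_{-i})-\inf_b\bar u_i(v,b,\beta_{-i})\big]\ge c_*$$

for all $i$ and $\beta_{-i}$. This excludes only that opponents can make a bidder nearly indifferent among all bids at nearly all types.

**Corollary 3.** *Consider a nondegenerate potential game with compact type and bid spaces, uniformly Lipschitz interim utilities, and a prior as in Theorem 3. For every $\kappa>0$ there are barrier networks and $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, almost surely all but finitely many iterates of NPGA are ex-ante $\kappa$-BNE.*

*Proof.* Let $f(v,b)$ be the indicator vector of the cell of $v$ in $\mathcal C_i$, tensored with the simplex vector $e_b$. Then $S$ is positive definite and every $\bar u^\circ$ is fitted exactly. For a fine enough bid grid,

$$c_*/2\le\mathbb E_v\big[\max_{\mathcal B_i}\bar u-\min_{\mathcal B_i}\bar u\big]\le2|w(\bar u)|+2\Delta_i(\mathcal C_i).$$

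Choose $\mathcal B_i,\mathcal C_i$ and $\gamma$ so that $|w(\bar u)|\ge\gamma$ and $\omega_i+\Delta_i(\mathcal C_i)+8\gamma<\kappa$. Then refine $\mathcal D_i$ and apply Theorem 3. $\blacksquare$

## 6. Lower Bounds on the Number of Parameters

Theorems 1 and 2 hold from every initialization and also for the exact pseudogradient. Any guarantee of this form must exclude zeros of the pseudogradient with a large loss, because the exact iteration stays at such a point. The next theorem shows that Corollaries 1 and 2 are optimal among these guarantees.

**Theorem 4.** *Fix any measurable network with $d\ge1$ parameters for bidder $1$, any parameter vector $\theta$, and any $\sigma>0$.*

*(a) Let her type be uniform on $[0,1]^k$ and her bid set be $[0,1]^m$. There is a game with $1$-Lipschitz utilities in which $g(\theta)=0$ and her ex-ante loss is at least*

$$\frac{d^{-1/(k+m)}}{24(k+1)}.$$

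*(b) Let her have $K$ bids and a prior as in Corollary 2, and suppose $d<(K-1)(k+1)$. There is a quasi-linear mechanism in which $g(\theta)=0$ and her ex-ante loss is at least a positive constant depending only on $K$ and the prior.*

*Proof of Theorem 4.* Give the other bidders utility zero, and give bidder $1$ a utility $u(v,b)$ that ignores them. The condition $g(\theta)=0$ consists of $d$ homogeneous linear equations in $u$, so it holds for $-u$ whenever it holds for $u$. For any strategy,

$$\tilde\ell(u)+\tilde\ell(-u)=\mathbb E_v\big[\max_bu(v,b)-\min_bu(v,b)\big].\tag{9}$$

(a) Put $N=\lceil(2d)^{1/(k+m)}\rceil\le3d^{1/(k+m)}$, and divide $[0,1]^{k+m}$ into cubes of side $1/N$. Let $\psi_j$ be the maximum-norm distance to the complement of cube $j$ in $\mathbb R^{k+m}$. Every function $u=\sum_jy_j\psi_j$ with $|y_j|\le1$ is $1$-Lipschitz.

Choose an extreme point of the polytope $\{y:|y_j|\le1,\ g(\theta)=0\}$. At least $N^{k+m}-d\ge N^{k+m}/2$ of its coordinates are $\pm1$. So at least half of the $N^k$ type cubes lie under a cube with such a coefficient.

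On these type cubes, $\max_bu-\min_bu$ is at least the distance of $v$ to the boundary of its type cube. This distance has mean $1/(2(k+1)N)$. By (9), one of $\pm u$ has loss at least $1/(8(k+1)N)$.

(b) The functions $u(v,b)=u_0(b)+\sum_lu_l(b)v_l$ that sum to zero over $b$ form a space of dimension $(K-1)(k+1)$. Hence one of them satisfies $g(\theta)=0$ and has largest coefficient of absolute value one. The right side of (9) is a norm on this space. It is therefore bounded below at this $u$ by a constant depending only on $K$ and the prior.

For a small constant $c>0$, consider the two mechanisms that award item $l$ with probability $c(1\pm u_l(b))$ and charge $c(1\mp u_0(b))$. Their utilities equal $\pm cu$ plus a term independent of the bid. By (9), one of them has the required loss. $\blacksquare$

## 7. Conclusions

With suitable output layers, NPGA certifies global equilibria without concavity of the game or convexity of the network. The smoothing error disappears, tree networks give an ex-interim guarantee, and the parameter counts are optimal in the sense of Section 6. In nondegenerate potential games, no convergence assumption is needed.

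The results have limits. They are asymptotic and give no bound on training time. The hidden features are fixed, so the fully trained networks of the original experiments are not covered. The learned bid functions need not be continuous or monotone. In auctions with continuous bids, the grid error $\omega_i$ must be bounded separately. Outside potential games, convergence remains a hypothesis.

## Appendix A: Additional Proofs

### Proof of Lemma 1

Fix a type $v\in V$. Under the perturbation, its turns are independent, and it turns right at $j$ with probability $\Phi((\theta_j-\xi_j(v))/\sigma)$. The derivative of its expected utility with respect to $\theta_j$ is a product of three factors:

- the probability of reaching $j$;
- the density $\sigma^{-1}\Phi'((\theta_j-\xi_j(v))/\sigma)$;
- the expected utility starting from $R$, minus that starting from $L$.

Replace $\bar u(v,\cdot)$ by its average on the cell of $\mathcal D_i$ containing $v$. This changes the third factor by at most $2\Delta$, and the first two factors are nonnegative.

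On each cell of $\mathcal D_i$, the three factors now depend on disjoint sets of seeds, so their expectation factorizes. The first two have means $\rho_j$ and $\hat\sigma^{-1}\Phi'(\theta_j/\hat\sigma)$ on every cell. Averaged over the cells in $V$, the third has mean $A_R-A_L$. $\blacksquare$

### Proof of Lemma 2

*The link function.* Write $z_b=\langle x,f(v,b)\rangle$ and $\mathrm{osc}\,z=\max_bz_b-\min_bz_b$. The largest $p_b$ lies in $[1/K,1]$, so

$$\frac1{K+\mathrm{osc}\,z}\le\min_bp_b\le\frac1{1+\mathrm{osc}\,z}.\tag{10}$$

For $x\ne0$, put $Y=\max_b|\langle\hat x,f(v,b)\rangle|\in[0,1]$. Centering gives $\mathrm{osc}\,z\ge|x|Y$, and $\mathbb EY\ge\mathbb EY^2\ge\lambda/K$. By (10) and concavity of the logarithm,

$$Q(x)\ge\mathbb E\log(1+|x|Y)\ge(\lambda/K)\log(1+|x|).$$

Hence $|x|\le x_{\max}:=\exp(K\bar Q/\lambda)$ on $X$.

Differentiating $p_b$ gives $dp_b=p_b^2(dz_b-d\nu)$, where $d\nu$ is the average of the $dz_b$ with weights proportional to $p_b^2$. Put $\mu(x)=\mathbb E_v\sum_bp_bf(v,b)$. Its Jacobian $M$ is symmetric, with

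$$w^\top Mw=\mathbb E_v\min_{\alpha\in\mathbb R}\sum_bp_b^2\big(\langle w,f(v,b)\rangle-\alpha\big)^2.$$

Thus $0\prec M\preceq I$ everywhere. By (10) and centering, $M\succeq aI$ on $X$ with $a=\lambda/(K+2x_{\max})^2$. Since $\sum_bdp_b=0$, we also have $dQ=\mathbb E\sum_bz_b\,dp_b$, that is, $\nabla Q=Mx$.

*The normalization.* The function $Q$ increases strictly to infinity along each ray from the origin, and $Q(0)=K\log K<\bar Q$. So $x\mapsto T(x)x$ is a bijection from $X$ onto $\mathbb R^d$. Its Jacobian $T(I+2\sqrt T\,xx^\top M)$ has positive determinant, so it is a diffeomorphism.

We have $\bar Q-Q(0)\ge2$ and $Q(x)\le Q(0)+|x|^2/2$. Hence $T\le1$ when $|x|\le1$. It follows that $T\le r$, and that $|\theta|\ge1$ implies $|x|\ge1$. Also $T\ge\max\{T(0),|\theta|/x_{\max}\}\ge cr$. Define

$$J=M\,\frac{\partial x}{\partial\theta}=T^{-1}\big(M^{-1}+2\sqrt T\,xx^\top\big)^{-1}.$$

*(a)* This formula gives $cr^{-3/2}I\preceq J\preceq T^{-1}I$. The Sherman–Morrison formula gives

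$$w^\top Jw=\frac1T\min_{\alpha\in\mathbb R}\Big[(w-\alpha x)^\top M(w-\alpha x)+\frac{\alpha^2}{2\sqrt T}\Big]\ge\frac aT\,\mathrm{dist}(w,\mathbb R\theta)^2.$$

*(b)* Direct multiplication shows that

$$J\theta=\frac{Mx}{1+2\sqrt T\,x^\top Mx}.$$

For $|\theta|\ge1$, both assertions follow from $1\le|x|\le x_{\max}$ and $cr\le T\le r$. For $|\theta|<1$, use (a).

*(c)* We have $\sum_b|dp_b|\le2|dx|$, so each interval endpoint moves by at most $2|dx|$. The strategies given by $x$ and $x'$ therefore differ with probability at most $2K|x-x'|$. Finally, $\|\partial x/\partial\theta\|=\|M^{-1}J\|\le C/r$.

*(d)* Let $\bar u^{\mathcal D}$ be the average of $\bar u$ over the cells of $\mathcal D$. On each such cell the bid has distribution $p(v;x)$, which depends only on the enclosing cell of $\mathcal C$. Hence the ex-ante utility equals

$$\mathbb E_v\frac1K\sum_b\bar u(v,b)+\langle w(\bar u),\mu(x)\rangle+E(x).\tag{11}$$

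Here $E(x)$ is the expectation, at the submitted bid, of

$$\big(\bar u^\circ-\langle w(\bar u),f\rangle\big)+\big(\bar u-\bar u^{\mathcal D}\big).$$

This function is bounded by $\delta$. So $|E|\le\delta$, and $E$ is $4K\delta$-Lipschitz by the proof of (c). Since $(\partial x/\partial\theta)^\top=JM^{-1}$, the gradient in $\theta$ is $J(w(\bar u)+M^{-1}\nabla E)$ almost everywhere. $\blacksquare$

### Proof of Lemma 3

Write $y=\theta+\zeta$ and take $\delta_*\le a\gamma/4$. Both $r(y)/r$ and $r/r(y)$ are at most $2+|\zeta|$, and $\zeta$ has bounded moments.

*(i)* Lemma 2(a) gives $|g|\le C/r$ and

$$\langle z,g\rangle=\mathbb E\langle J(y)y,\ w+e(y)\rangle+O(1/r).\tag{12}$$

Lemma 2(b) bounds the expectation by $Cr^{-1/2}$ in absolute value.

*(ii)* Consider the event $|y-z|\le a|z|/16$. Its complement has probability $O(|z|^{-2})$. On the event, $|\hat y-\hat z|\le a/8$. The assumption $|h|\ge h_0$ gives $|\hat z-\mathrm{sign}(h)\hat w|\le a/8$. Consequently,

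$$\mathrm{sign}(h)\,\langle M(y)\hat y,\ w+e(y)\rangle\ge\tfrac34a|w|-\delta_*\ge a\gamma/2.$$

For $|z|\ge2$, the event also implies $|y|\ge1$ and $r(y)\le2r$. By Lemma 2(b) and (12),

$$\mathrm{sign}(h)\langle z,g\rangle\ge cr^{-1/2}-C/r.$$

This proves (ii) for a large enough $R_0$, which does not depend on $\delta_*$.

*(iii)* Lemma 2(a) gives

$$\langle w,g\rangle\ge\mathbb E\,w^\top J(y)w-C\delta_*/r.$$

Suppose $|h|\le h_2$, so that $\mathrm{dist}(w,\mathbb Rz)\ge\gamma\sqrt{1-h_2^2}$. For $|z|$ above a constant $R_1$, with probability at least $1/2$ we have both $\mathrm{dist}(w,\mathbb Ry)\ge\frac\gamma2\sqrt{1-h_2^2}$ and $r(y)\le2r$. The first lower bound in Lemma 2(a) then makes the expectation at least $c/r$.

For $|z|\le\max\{R_1,R_0/(h_2-h_0)\}$, the second lower bound in Lemma 2(a) makes the expectation at least a positive constant. Decreasing $\delta_*$ completes the proof. $\blacksquare$

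### Proof of Lemma 4

By (11) and the definitions of $\delta$ and $\Delta(\mathcal C)$,

$$\ell^{\mathcal B}(\theta,\bar u)\le\Delta(\mathcal C)+2\delta+\Gamma(w(\bar u),x(\theta)),\qquad\Gamma(w,x):=\mathbb E_v\max_b\langle w,f(v,b)\rangle-\langle w,\mu(x)\rangle.$$

The function $\Gamma$ is continuous, is $2$-Lipschitz in $w$, and vanishes at $w=0$. This proves the first assertion.

For the second, pass to any subsequence along which $w^t\to w$ and $x(\theta^t)\to x$. Since $|\theta^t|\to\infty$ and $X$ is bounded, $T\to\infty$ and so $Q(x)=\bar Q$. Put $w'=|w|\hat x$. By the choice of $h_1$, we have $|w-w'|\le\gamma$.

The oscillation of $\langle w',f(v,\cdot)\rangle$ is at most $2+2\delta+2\gamma\le4$. Write $x=\tau w'$ with $\tau>0$. By (10),

$$K\log(K+K/\gamma)=Q(x)\le K\log(K+4\tau),$$

so $\tau\ge K/(4\gamma)$. For every type,

$$\sum_bp_b\big(\max_{b'}z_{b'}-z_b\big)\le\sum_bp_b(\nu-z_b)=K.$$

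Hence $\Gamma(w',x)\le K/\tau\le4\gamma$, and $\Gamma(w,x)\le6\gamma$. Adding $\Delta(\mathcal C)+2\delta$ gives the bound. $\blacksquare$
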